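# Sharp Limits of the Lyusternik–Graves Theorem for the Proximal Point Method with Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragón Artacho and Gaydu showed that the convergent proximal point sequences for $y\in T(x)$ depend in a Lipschitzian way on the data when $T$ is metrically regular and the parameters $\lambda_n$ are small. We determine how far the restriction on the parameters can be relaxed when $T$ is also maximal monotone on a Hilbert space of dimension at least two. The conclusion holds for all such $T$ if and only if $\sum\lambda_n^{-1}$ is uniformly bounded over the intervals of indices on which $\sum\lambda_n^{-2}\le1$. For a constant parameter $\lambda$ and regularity modulus $\kappa$ with $\theta:=\kappa\lambda\ge1/\sqrt2$, the optimal Lipschitz modulus in $y$ is $\kappa\sqrt{1+4\theta^2}$. For $\lambda_n=\lambda\sqrt{n+1}$ and any $\theta>0$, only Hölder continuity survives. In dimension at least five, the supremum of the exponents valid for all such $T$ is exactly
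$$\min\left\{\frac{2}{2+\theta^2},\ \frac{2+\theta^2}{2+3\theta^2}\right\}.$$

**Key words:** Proximal point algorithm, maximal monotone mappings, metric regularity, Hölder continuity, lower bounds.

**AMS Subject Classification:** 49J53, 47H05, 90C31.

## 1 Introduction

Since the work of Martinet [10] and Rockafellar [12], the proximal point method has been a basic tool for solving inclusions governed by a set-valued mapping $T$ on a Hilbert space. For the perturbed problem $y\in T(x)$ it reads
$$y\in\lambda_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\dots,\qquad x_0=u, \tag{1.1}$$
where $\lambda_n>0$. Suppose that $T$ is maximal monotone and that a solution exists. Rockafellar proved weak convergence for bounded $\lambda_n$, with a linear rate when $T^{-1}$ is Lipschitz continuous at $y$. Brézis and Lions [4] showed that weak convergence only needs
$$\sum_n\lambda_n^{-2}=\infty. \tag{1.2}$$

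A different question is how the *whole sequence* depends on the data. Dontchev and Rockafellar [6] raised it for Newton's method; see also [1]. Aragón Artacho and Gaydu [2] studied it for a generalization of (1.1) in Banach spaces, through the mapping $\Gamma$ that assigns to $(u,y)$ the set of convergent sequences generated by the method. Let $T$ have locally closed graph and be metrically regular around $(\bar x,0)$ with modulus $\kappa$. They proved that $\Gamma$ has the Aubin property for the supremum norm whenever
$$\kappa\cdot\sup_n\lambda_n<1/2, \tag{1.3}$$
and that it has a Lipschitz single-valued localization if $T$ is moreover strongly regular [2, Theorems 3.3 and 3.4].

Without monotonicity, the constant in (1.3) cannot be increased: for $T=-I/\kappa$, $\kappa\lambda_n=1/2$ and $y=0$, one gets $x_{n+1}=-x_n$. For monotone mappings there is much more room. Under (1.2) and metric regularity, the iterates converge strongly, uniformly for data near $(\bar x,0)$. Each iterate is Lipschitz in the data, and so is the limit. One could therefore expect the theorem of [2] to hold under (1.2), and for linear mappings it does.

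We show that this expectation is false, and we measure by how much. For maximal monotone, metrically regular mappings in dimension at least two, Theorem 3.3 characterizes the parameter sequences for which the conclusion of [2] always holds. Every bounded sequence qualifies, and so do some unbounded ones. No sequence with $\lambda_n\to\infty$ and $\sum\lambda_n^{-1}=\infty$ does. Theorem 3.4 gives the exact worst-case modulus for a constant parameter with $\kappa\lambda\ge1/\sqrt2$; it grows without bound as the steps become shorter.

Our main result, Theorem 4.7, concerns $\lambda_n=\lambda\sqrt{n+1}$, the fastest power growth allowed by (1.2). In dimension at least five it identifies the critical Hölder exponent of $\Gamma$. The formula changes at $\kappa\lambda=\sqrt2$, and we give a different extremal mapping for each side.

The closest lower bounds that we know concern convergence rates, for which linear planar examples are extremal [7, 14]. Stability under persistent errors has recently been studied in [9], in terms of the asymptotic distance to the solution set. These results do not compare two entire sequences, and our lower bounds cannot be obtained from linear mappings.

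Section 2 fixes the setting. Section 3 treats the Lipschitzian regime, and Section 4 the Hölderian one.

## 2 Background material

In what follows $H$ is a real Hilbert space, $\mathbb B_r(x)$ is a closed ball, and $\mathbb R^2$ is identified with $\mathbb C$. We write
$$t_n:=1/\lambda_n,\qquad q_n:=(1+t_n^2)^{-1/2}.$$

**Definition 2.1.** *A mapping $T:H\rightrightarrows H$ is metrically regular around $(\bar x,0)\in\operatorname{gph}T$ if, for some $\kappa>0$,*
$$d(x,T^{-1}(y))\le\kappa\, d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$
*The infimum of such $\kappa$ is denoted by $\operatorname{reg}T$. We call $T$ admissible if it is maximal monotone and metrically regular around $(\bar x,0)$.*

For admissible $T$, the inverse $S:=T^{-1}$ is single-valued near $0$, with Lipschitz modulus $\operatorname{reg}T$ at $0$. This goes back to Kenderov [8]; see also [5, Section 3G]. Indeed, for small $y$ there is $x\in S(y)$ near $\bar x$. Given any $x'\in S(y)$, regularity provides $x_\tau\in S(y+\tau(x'-x))$ with $x_\tau\to x$ as $\tau\downarrow0$. Monotonicity gives $\langle x_\tau-x',x'-x\rangle\ge0$, whence $x'=x$. Thus admissible mappings are strongly regular.

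The resolvents of a maximal monotone mapping are everywhere defined and nonexpansive [3]. Hence (1.1) determines a unique sequence $x_n=x_n(u,y)$, with $x_{n+1}=(I+t_nT)^{-1}(x_n+t_ny)$, and
$$\|x_n(u,y)-x_n(u',y')\|\le\|u-u'\|+\|y-y'\|\sum_{j<n}t_j. \tag{2.1}$$
As in [2], the set $\Gamma(u,y)$ consists of the sequence $\{x_1,x_2,\dots\}$ if it converges in norm, and is empty otherwise. Sequences carry the norm $\|\cdot\|_\infty$.

Since $\Gamma$ is nowhere multivalued, its Aubin property around $(\bar x,0)$ and the constant sequence $\bar x$ means that it is a Lipschitz function on a neighborhood of $(\bar x,0)$. The partial modulus $\widehat{\operatorname{lip}}_y\Gamma$ is the infimum of those $\ell$ for which, on some such neighborhood, $\Gamma$ is a function and
$$\|\Gamma(u,y)-\Gamma(u,y')\|_\infty\le\ell\|y-y'\|.$$
By (2.1), the Aubin property is equivalent to $\widehat{\operatorname{lip}}_y\Gamma<\infty$.

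Two reductions will be used throughout. First, replacing $(T,y,\lambda_n)$ by $(\kappa T,\kappa y,\kappa\lambda_n)$ leaves the iterates unchanged and divides $\operatorname{reg}T$ and $\widehat{\operatorname{lip}}_y\Gamma$ by $\kappa$. We refer to this as *normalizing* $\kappa=1$. Second, an example with modulus $\kappa$ on a subspace extends to $H$ by taking its direct sum with $I/\kappa$. In all our examples $\bar x=0$.

Recall that a continuous monotone function on $H$ is maximal monotone. We also need the following form of the Baillon–Haddad theorem.

**Theorem 2.2** ([3, Theorem 18.15]). *Let $f:H\to\mathbb R$ be continuous and convex, and suppose that $\frac L2\|\cdot\|^2-f$ is convex for some $L>0$. Then $f$ is differentiable and*
$$\|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\quad\text{for all }x,x'.$$
*In particular, $\nabla f$ is $L$-Lipschitz.*

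## 3 Lipschitzian behavior of monotone proximal iterates

We begin with a localized version of estimates from [4, 12]. Put
$$w_{n+1}:=y+\lambda_n(x_n-x_{n+1})\in T(x_{n+1}).$$

**Lemma 3.1.** *Let $T$ be admissible, with $S$ single-valued and nonexpansive on $\mathbb B_b(0)$, where $0<b\le1/2$. Let $U$ be a product of balls around $(\bar x,0)$ on which*
$$\|y\|+(1+\lambda_0)\|u-S(y)\|\le b.$$
*For $(u,y)\in U$, all the $w_n$ lie in $\mathbb B_b(0)$. For $(u,y),(u,y')\in U$, the differences $d_n=x_n-x_n'$, $\omega_n=w_n-w_n'$ and $h=y-y'$ satisfy*
$$d_{n+1}+t_n\omega_{n+1}=d_n+t_nh,\qquad\langle d_{n+1},\omega_{n+1}\rangle\ge0,\qquad\|d_{n+1}\|\le\|\omega_{n+1}\|. \tag{3.1}$$
*Moreover,*
$$\|d_{n+1}\|\le q_n\|d_n+t_nh\|,\qquad\|x_{n+1}-S(y)\|\le q_n\|x_n-S(y)\|. \tag{3.2}$$

*Proof.* Monotonicity gives $\langle x_0-x_1,x_1-S(y)\rangle\ge0$, so $\|w_1-y\|\le\lambda_0\|u-S(y)\|$. For $n\ge1$ it gives $\langle w_{n+1}-w_n,w_{n+1}-y\rangle\le0$, so $\|w_{n+1}-y\|\le\|w_n-y\|$. Thus $w_n\in\mathbb B_b(0)$, and (3.1) follows. Squaring the equality in (3.1) yields the first part of (3.2). The second part is the same computation, with the constant sequence $S(y)$ in place of $x_n'$ and with $y'=y$. $\square$

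The next lemma provides a mapping that acts on small perturbations as a quarter turn, whose orientation can be chosen freely at each iteration.

**Lemma 3.2.** *For every positive sequence $\lambda_n$ there is an admissible $T$ on $\mathbb C$, with $\operatorname{reg}T=1$, such that $\widehat{\operatorname{lip}}_y\Gamma\ge|D_N|$ for every $N$ and all signs $\varepsilon_0,\dots,\varepsilon_{N-1}\in\{-1,1\}$, where*
$$D_0=0,\qquad D_{n+1}=\frac{D_n+t_n}{1+i\varepsilon_nt_n}. \tag{3.3}$$

*Proof.* List the nonempty finite strings of signs so that each occurs infinitely often. To the $j$-th string, of length $N_j$, attach a number $u_j>0$ and the points
$$c_{j,n}:=2u_j\prod_{l<n}(1+2t_l)^{-1},\qquad1\le n\le N_j.$$
Let $u_j$ decrease to $0$ so fast that these points are distinct. They accumulate only at $0$, so they are the centers of pairwise disjoint closed discs that avoid $0$.

Put $S(w)=w/2$ outside the discs. On the disc with center $c=c_{j,n+1}$ and radius $R$, put
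$$S(w)=\frac w2+\chi(|w-c|)\Big(A-\frac12\Big)(w-c),\qquad\chi(r)=1-\Big(\frac rR\Big)^{1/3},\qquad A=-i\varepsilon_n,$$
with $\varepsilon_n$ taken from the $j$-th string. At $c$ the derivative of $S$ is $A$. Elsewhere in the open disc, $r\chi'(r)=-(1-\chi(r))/3$ gives
$$DS=\chi A+(1-\chi)\Big(\frac12I-\frac13\Big(A-\frac12\Big)\Pi\Big),$$
where $\Pi$ is the orthogonal projection onto $\mathbb R(w-c)$. Since $|A-\frac12|\le\frac32$, this is a convex combination of monotone linear maps of norm at most $1$.

If only finitely many discs are modified, integration along segments shows that the resulting continuous function is monotone and nonexpansive. The same holds for the pointwise limit $S$. As $|A|=1$ at centers tending to $0$, the mapping $T=S^{-1}$ is admissible with $\operatorname{reg}T=1$.

For the data $(u_j,0)$ one has $w_n=c_{j,n}$ and $x_n=c_{j,n}/2$ for $1\le n\le N_j$. Now let $y$ vary. Each $w_{n+1}$ is Lipschitz in $y$ by (2.1), and
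$$S(w_{n+1})+t_nw_{n+1}=x_n+t_ny.$$
If $x_n(u_j,y)=x_n(u_j,0)+D_ny+o(|y|)$, it follows that
$$(A+t_n)(w_{n+1}-c_{j,n+1})=(D_n+t_n)y+o(|y|).$$
Hence the same expansion holds for $x_{n+1}=S(w_{n+1})$, with coefficient $A(D_n+t_n)/(A+t_n)=D_{n+1}$. Each string occurs with arbitrarily small $u_j$, which proves the claim. $\square$

For $\kappa>0$ define
$$\Lambda(\kappa):=\sup\Big\{\sum_{m\le n<N}t_n\ \Big|\ 0\le m\le N,\ \sum_{m\le n<N}t_n^2\le\kappa^2\Big\}.$$
Its finiteness does not depend on $\kappa$. To see this, cut an interval with $\sum t_n^2\le\kappa'^2$ into successive minimal blocks with $\sum t_n^2>\kappa^2$, and a remainder. There are at most $1+\kappa'^2/\kappa^2$ pieces, and on each of them $\sum t_n\le\Lambda(\kappa)+\kappa'$.

**Theorem 3.3.** *Let $\dim H\ge2$ and $\kappa>0$, and let $\lambda_n$ be any positive sequence.*

*(i) If $T$ is admissible and $\operatorname{reg}T<\kappa$, then $\widehat{\operatorname{lip}}_y\Gamma\le4(\kappa+\Lambda(\kappa))$.*

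*(ii) There is an admissible $T$ with $\operatorname{reg}T=\kappa$ and $\widehat{\operatorname{lip}}_y\Gamma\ge\Lambda(\kappa)/5$.*

*Consequently, $\Gamma$ has the Aubin property for every admissible $T$ if and only if $\Lambda(1)<\infty$.*

*Proof.* Normalize $\kappa=1$. In (i) we may assume that $\Lambda(1)<\infty$, and we work on the neighborhood $U$ of Lemma 3.1. If $\sum t_n^2=\infty$, then $x_n\to S(y)$ by (3.2). Otherwise $\Lambda(1)<\infty$ forces $\sum t_n<\infty$, and $x_n$ converges because $\|x_{n+1}-x_n\|\le2bt_n$. Thus $\Gamma$ is a function on $U$. By (3.2),
$$\|d_N\|\le\|h\|\sum_{n<N}t_n\prod_{j=n}^{N-1}q_j.$$
Going backwards from $N-1$, cut the indices into minimal blocks with $\sum t_n^2>1$, and a remainder. On each piece $\sum t_nq_n\le\Lambda(1)+1$, and on each complete block $\prod q_n\le2^{-1/2}$. Therefore
$$\|d_N\|\le\frac{\Lambda(1)+1}{1-2^{-1/2}}\|h\|\le4(\Lambda(1)+1)\|h\|.$$

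For (ii), take $T$ from Lemma 3.2 and let $\sum_{m\le n<N}t_n^2\le1$. With $P_n=\prod_{j=n}^{N-1}(1+i\varepsilon_jt_j)^{-1}$, we have
$$D_N=P_mD_m+\sum_{m\le n<N}t_nP_n,$$
and $\exp(-1/2)\le|P_n|\le1$ for $m\le n<N$. Each factor rotates by at most $\pi/4$. Choosing the signs backwards, we can keep $|\arg P_n|\le\pi/4$ for all these $n$. Taking real parts in the sum gives
$$2\,\widehat{\operatorname{lip}}_y\Gamma\ge|D_N|+|D_m|\ge\frac{\exp(-1/2)}{\sqrt2}\sum_{m\le n<N}t_n\ge\frac25\sum_{m\le n<N}t_n.\qquad\square$$

For a sufficiently large constant parameter, the same example is exactly extremal. The planar representation of pairs of differences in the proof is the one underlying the scaled relative graphs of [13].

**Theorem 3.4.** *Let $\dim H\ge2$, let $\lambda_n=\lambda$ for all $n$, and let $\kappa\lambda\ge1/\sqrt2$. Every admissible $T$ with $\operatorname{reg}T\le\kappa$ satisfies*
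$$\widehat{\operatorname{lip}}_y\Gamma\le\kappa\sqrt{1+4\kappa^2\lambda^2},$$
*and equality holds for some admissible $T$ with $\operatorname{reg}T=\kappa$.*

*Proof.* For the upper bound, continuity in $\kappa$ allows us to assume that $\operatorname{reg}T<\kappa$. Normalize $\kappa=1$, so that $t=1/\lambda\le\sqrt2$ and $q=(1+t^2)^{-1/2}$. The sequences converge by (3.2).

In (3.1), write $d=d_{n+1}$, $\omega=\omega_{n+1}$ and $v=d+t\omega$. Then $\|d\|\le q\|v\|$, and
$$(4+t^2)\|v\|^2-(1+t^2)\|v+d\|^2=3t^2(\|\omega\|^2-\|d\|^2)+2t(2-t^2)\langle d,\omega\rangle\ge0.$$
Identify a plane containing $v$ and $d$ with $\mathbb C$. Let $M_n$ be multiplication by $d/v$ on this plane and zero on its orthogonal complement, with $M_n=0$ if $v=0$. Then
$$d_{n+1}=M_n(d_n+th),\qquad\|M_n\|\le q,\qquad\|I+M_n\|\le q\sqrt{4+t^2}.$$
Expanding the recursion and grouping the terms in pairs, we get
$$d_N=t\big[M_{N-1}(I+M_{N-2})+M_{N-1}M_{N-2}M_{N-3}(I+M_{N-4})+\cdots\big]h.$$
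An unpaired last term obeys the same bound as a pair, because $q\sqrt{4+t^2}\ge1$. Hence
$$\|d_N\|\le\frac{tq^2\sqrt{4+t^2}}{1-q^2}\|h\|=\sqrt{1+4\lambda^2}\,\|h\|.$$

For equality, take $\varepsilon_n=(-1)^{n+1}$ in Lemma 3.2. With $\nu=(1+it)^{-1}$,
$$|D_{2N}|=t\,|\nu(1+\bar\nu)|\sum_{j<N}q^{2j}\longrightarrow\sqrt{1+4\lambda^2}.\qquad\square$$

**Remark 3.5.** If $\lambda_n\le\lambda$, then $\Lambda(\kappa)\le\kappa^2\lambda$. The unbounded sequence $1,1,1,2,1,3,\dots$ also has $\Lambda(1)<\infty$. On the other hand, $\Lambda(1)=\infty$ whenever $t_n\to0$ and $\sum t_n=\infty$. Indeed, a tail on which $t_n\le\varepsilon<1$ contains an interval with $1/\varepsilon-1\le\sum t_n\le1/\varepsilon$, and there $\sum t_n^2\le1$.

Under (1.2), this failure is a nonlinear phenomenon. For linear admissible $T$ one has $d_n=x_n(0,h)$ and $\|x_n(0,h)-S(h)\|\le\|S(h)\|$, so $\widehat{\operatorname{lip}}_y\Gamma\le2\operatorname{reg}T$.

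## 4 Hölderian behavior of monotone proximal iterates

We now take $\lambda_n=\lambda\sqrt{n+1}$. After normalizing $\kappa=1$, the steps are
$$t_n=\sqrt{\frac a{n+1}},\qquad a:=(\kappa\lambda)^{-2},\qquad\text{and}\qquad\prod_{j<n}q_j\asymp n^{-a/2}\quad(n\ge1). \tag{4.1}$$
Here $\asymp$ means equality up to positive constant factors. The letters $c$ and $C$ denote positive constants that may change from line to line. We assume (4.1) in the preparatory results, and put
$$\beta:=1+\frac1{2a},\qquad\text{so that}\qquad2\beta-2=\frac1a,\qquad\frac{\beta a}2=\frac{2a+1}4.$$

The upper estimate rests on cancellation in weighted sums of the errors. We combine the usual inequality behind ergodic convergence (see [11]) with a test point supplied by regularity.

**Lemma 4.1.** *In the setting of Lemma 3.1, let $(u,y)\in U$, $m<N$ and $L=\sum_{m\le n<N}t_n$. Then*
$$\Big\|\sum_{m\le n<N}t_n\big(x_{n+1}-S(y)\big)\Big\|\le2\|x_m-S(y)\|\sqrt{1+L}.$$

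*Proof.* Denote the sum by $Z$, and let $r=\|x_m-S(y)\|$. We may assume that $r>0$. Take any $v$ with $\|v\|=r/\sqrt{1+L}$. Then $y+v\in\mathbb B_b(0)$, and $p=S(y+v)$ satisfies $\|p-S(y)\|\le\|v\|$. By monotonicity,
$$t_n\langle v,x_{n+1}-p\rangle\le\langle x_n-x_{n+1},x_{n+1}-p\rangle\le\tfrac12\|x_n-p\|^2-\tfrac12\|x_{n+1}-p\|^2.$$
Summation gives
$$\langle v,Z\rangle\le\tfrac12(r+\|v\|)^2+L\|v\|^2\le r^2+(1+L)\|v\|^2=2r^2.$$
It remains to maximize over $v$. $\square$

Both extremal mappings contain a slowly decaying rotation in a variable $z\in\mathbb C$. The next two lemmas control its decay and the regularity modulus.

**Lemma 4.2.** *Let $z_0\ne0$ and $z_n=(1+t_n(i+\epsilon_n))z_{n+1}$, with $\epsilon_n\ge0$. Then $|z_n|$ decreases and $|z_n|\le C|z_0|n^{-a/2}$ for $n\ge1$, where $C$ depends only on $a$. Suppose also that $\epsilon_n\le K|z_{n+1}|^{1/a}$, and let $\eta>0$. If $|z_0|$ is small enough in terms of $a,K,\eta$, then $|z_n|\ge n^{-a/2-\eta}$ for all large $n$.*

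*Proof.* We have
$$q_n^{-1}\le|1+t_n(i+\epsilon_n)|\le q_n^{-1}(1+t_n\epsilon_n).$$
The first inequality and (4.1) give the upper bound. Under the additional assumption, that bound yields
$$t_n\epsilon_n\le\frac{CK|z_0|^{1/a}}{n+1}\le\frac{\eta}{2(n+1)}$$
for small $|z_0|$. The second inequality now gives $|z_n|\ge c|z_0|n^{-a/2-\eta/2}$. $\square$

**Lemma 4.3.** *Let $V$ be a Euclidean space, and let $T=(T_1,T_2)$ be a continuous monotone function on $\mathbb C\times V$ with $T(0)=0$. Assume that, as a neighborhood shrinks to the origin,*

*(i) the Lipschitz constant of $(z,v)\mapsto T_1(z,v)-iz$ tends to $0$;*

*(ii) the Lipschitz constant of $T_2(\cdot,v)$ tends to $0$, uniformly in $v$.*

*If moreover $\|T_2(z,v)-T_2(z,v')\|\ge\|v-v'\|$ for all $z,v,v'$, then $T$ is admissible and $\operatorname{reg}T=1$.*

*Proof.* For $x=(z,v)$ and $x'=(z',v')$ tending to $0$,
$$T(x)-T(x')=\big(i(z-z'),\,T_2(z,v)-T_2(z,v')\big)+o(\|x-x'\|).$$
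Hence $\|T(x)-T(x')\|\ge(1-o(1))\|x-x'\|$. By invariance of domain, $T$ has a local inverse defined on a neighborhood of $0$, with Lipschitz modulus at most $1$. The modulus equals $1$ because $T(z,0)=(iz,0)+o(|z|)$. $\square$

In the first example, a small perturbation switches on a damping term, which extinguishes the rotation early.

**Proposition 4.4.** *Let $a\le1/2$. On $\mathbb C\times\mathbb R$ put*
$$T(z,s)=(iz,0)+\nabla f(z,s),\qquad f(z,s)=\tfrac12s^2+\tfrac12\big(s+|z|^\beta\big)_+^2.$$
*Then $T$ is locally Lipschitz and admissible, with $\operatorname{reg}T=1$. For $\alpha>2a/(2a+1)$, the mapping $\Gamma$ is not $\alpha$-Hölder on any neighborhood of $(0,0)$.*

*Proof.* The function $f$ is convex and $\beta\ge2$. With $\psi=(s+|z|^\beta)_+$,
$$T(z,s)=\big(iz+\beta\psi|z|^{\beta-2}z,\ s+\psi\big).$$
Both $\psi$ and $|z|^{\beta-2}z$ are locally Lipschitz and vanish at the origin. Also, $\psi$ is nondecreasing in $s$, and its local Lipschitz constant in $z$ is at most $\beta|z|^{\beta-1}$. Thus Lemma 4.3 applies.

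Fix $\eta\in(0,a/2)$ and $u=(z_0,0)$, with $z_0\ne0$ sufficiently small. Write $x_n(u,0)=(z_n,s_n)$. From $(1+t_n)s_{n+1}+t_n\psi_{n+1}=s_n$ we get $s_n\le0$. Hence Lemma 4.2 applies with
$$\epsilon_n=\beta\psi_{n+1}|z_{n+1}|^{\beta-2}\le\beta|z_{n+1}|^{1/a},$$
and $|z_n|\ge n^{-a/2-\eta}$ for large $n$.

For a large integer $N$, put $\delta=N^{-\beta(a/2-\eta)}$ and $y'=(0,\delta)$, and write $x_n(u,y')=(z_n',s_n')$. The upper bound of Lemma 4.2 gives $|z_n'|^\beta\le\delta/4$ for $n\ge N$.

We claim that $s_n'\ge\delta/4$ for $n\ge2N$. If $j\ge N$ and $s_{j+1}'<\delta/4$, then $\psi_{j+1}'\le\delta/2$. The recursion $s_j'=s_{j+1}'+t_j(s_{j+1}'+\psi_{j+1}'-\delta)$ therefore yields
$$\delta/2-s_j'\ge(1+t_j)(\delta/2-s_{j+1}'),$$
and in particular $s_j'<\delta/4$. By backward induction, a violation of the claim would give $\delta/2-s_N'\ge(\delta/4)\exp(c\sqrt N)$. This is impossible for large $N$, since $|s_N'|\le C\sqrt N$ by (2.1).

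Suppose now that $|z_{3N}'|\ge|z_{3N}|/2$. For $2N\le n<3N$, the claim gives
$$\epsilon_n'=\beta\psi_{n+1}'|z_{n+1}'|^{\beta-2}\ge c\,\delta N^{-(\beta-2)(a/2+\eta)}=cN^{-1/2+2\eta}.$$
Since $|z_n'|\ge(1+t_n\epsilon_n')|z_{n+1}'|$, it follows that
$$|z_0|\ge|z_{2N}'|\ge\tfrac12\exp(cN^{2\eta})\,|z_{3N}|,$$
which is again impossible for large $N$. Therefore
$$\sup_n\|x_n(u,0)-x_n(u,y')\|\ge\tfrac12|z_{3N}|\ge c\,\delta^{\frac{a/2+\eta}{\beta(a/2-\eta)}}.$$
As $\eta\downarrow0$, the exponent tends to $1/\beta=2a/(2a+1)$. Since $u$ can be arbitrarily small and $\delta\to0$, the conclusion follows. $\square$

The second example has an almost undamped direction that turns together with $z$. A constant perturbation makes the iterates drift along this direction. To build it, we use a convex function that is constant in $v$ on the segment $[-p/2,p/2]$.

**Lemma 4.5.** *For $p,v$ in a Euclidean space $V$, let*
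$$F(p,v):=\|p\|^2+\min_{|\sigma|\le1/2}\frac{\|v-\sigma p\|^2}{1-\sigma^2}.$$
*Let $\sigma$ be a minimizer. For $p\ne0$, let $Q$ be the orthogonal projection onto $p^\perp$.*

*(i) $F$ is convex with Lipschitz gradient, and*
$$\nabla_vF=g:=\frac{2(v-\sigma p)}{1-\sigma^2},\qquad\nabla_pF=2p-\sigma g,\qquad\|\nabla_pF\|\le C\|p\|.$$

*(ii) For $p\ne0$ and $g'=\nabla_vF(p,v')$,*
$$\langle g-g',v-v'\rangle\ge\max\big\{\tfrac38\|g-g'\|^2,\ \|Q(v-v')\|^2\big\}.$$

*(iii) If $p\ne0$ and $\|v\|\le\vartheta\|p\|$ with $\vartheta<1/6$, then*
$$|\sigma|\le3\vartheta,\qquad\|g\|\le4\|Qv\|,\qquad\|g-2Qv\|\le48\vartheta^2\|Qv\|.$$

*Proof.* We repeatedly use two facts. The squared norm of an affine function divided by a positive concave function is convex, and partial minimization preserves convexity. Thus the identity
$$F(p,v)=\min_{|\sigma|\le1/2}\frac12\left(\frac{\|v+p\|^2}{1+\sigma}+\frac{\|v-p\|^2}{1-\sigma}\right)$$
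shows that $F$ is convex. It is also a minimum of quadratic forms with uniformly bounded Hessians, so $C\|\cdot\|^2-F$ is convex and Theorem 2.2 applies. The gradient of $F$ equals that of any quadratic form attaining the minimum. Finally, $F$ is even in $p$, so $\nabla_pF(0,v)=0$. This proves (i).

The Hessians with respect to $v$ are at most $\frac83I$, so Theorem 2.2 gives the first bound in (ii). For the second, write
$$\frac{\|v-\sigma p\|^2}{1-\sigma^2}-\frac12\|Qv\|^2=\frac{\|(I-Q)v-\sigma p\|^2}{1-\sigma^2}+\frac{\|Qv\|^2}{4(1+\sigma^2)^{-1}-2}.$$
Both denominators are positive and concave for $|\sigma|\le1/2$. Hence $F(p,\cdot)-\frac12\|Q\cdot\|^2$ is convex, as required.

In (iii), comparison with the feasible value $\langle v,p\rangle/\|p\|^2$ gives $\|v-\sigma p\|^2\le\frac43\|Qv\|^2$. The first two bounds follow, and $\sigma$ is an interior minimizer. Stationarity in $\sigma$ reads $\langle g,p\rangle=\sigma\|g\|^2/2$, so $\|(I-Q)g\|\le24\vartheta^2\|Qv\|$. Also,
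$$\|Qg-2Qv\|=\frac{2\sigma^2}{1-\sigma^2}\|Qv\|\le24\vartheta^2\|Qv\|.\qquad\square$$

Now let $V=\mathbb C\times\mathbb R$, let $J(\zeta,s)=(i\zeta,0)$, and let $k=36$. For $z\ne0$, put $\mu=z/|z|$ and
$$e(z)=\frac{(\mu^k,1)}{\sqrt2},\qquad e^\perp(z)=\frac{(-\mu^k,1)}{\sqrt2},\qquad E(z)=|z|^\beta e(z).$$
The vectors $e(z)$ and $e^\perp(z)$ are orthonormal. Set $E(0)=0$.

**Proposition 4.6.** *Let $a>0$. On $\mathbb C\times V=\mathbb R^5$ put*
$$T(z,v)=(iz,kJv)+\nabla f(z,v),\qquad f(z,v)=K|z|^{2\beta}+kF(E(z),v).$$
*If $K$ is sufficiently large, then $f$ is convex, and $T$ is locally Lipschitz and admissible with $\operatorname{reg}T=1$. For $\alpha>(2a+1)/(2a+3)$, the mapping $\Gamma$ is then not $\alpha$-Hölder on any neighborhood of $(0,0)$.*

*Proof.* We first prove convexity. The function $E$ is continuously differentiable, is smooth away from $0$, and satisfies
$$\|DE(z)\|\le C|z|^{\beta-1},\qquad\|D^2E(z)\|\le C|z|^{\beta-2}.$$
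Consider a line with direction $(\dot z,\dot v)$ that avoids $\{z=0\}$. Along it, $F(E(z),v)$ has a locally Lipschitz derivative. By the gradient inequality for the convex function $F$ and Lemma 4.5(i), its second derivative is almost everywhere at least
$$\langle\nabla_pF,D^2E(z)[\dot z,\dot z]\rangle\ge-C|z|^{2\beta-2}|\dot z|^2.$$
The second derivative of $|z|^{2\beta}$ is at least $2\beta|z|^{2\beta-2}|\dot z|^2$. So for large $K$, the function $f$ is convex on all such lines. They are dense among all lines, because $\{z=0\}$ has codimension two. Hence $f$ is convex, and $T$ is continuous and monotone.

Next we verify the assumptions of Lemma 4.3. We have
$$\begin{aligned}T_1(z,v)&=iz+2\beta K|z|^{2\beta-2}z+k\,DE(z)^*\nabla_pF(E(z),v),\\T_2(z,v)&=k\big(Jv+\nabla_vF(E(z),v)\big).\end{aligned}$$
By Lemma 4.5(i), at points with $z\ne0$ the local Lipschitz constants of $T_1-iz$ and of $T_2(\cdot,v)$ are at most $C(|z|^{\beta-1}+|z|^{2\beta-2})$. Integrating along the same lines and using continuity, we obtain conditions (i) and (ii) of Lemma 4.3. We also see that $T$ is locally Lipschitz.

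For the remaining condition, it suffices by continuity to take $z\ne0$. Let $\Delta=v-v'\ne0$, let $g,g'$ be the corresponding partial gradients, and suppose that
$$\|J\Delta+g-g'\|<\|\Delta\|/36.$$
Since $J$ is skew, $\langle g-g',\Delta\rangle\le\|\Delta\|^2/36$. Lemma 4.5(ii) gives
$$\|Q\Delta\|\le\tfrac16\|\Delta\|,\qquad\|J\Delta\|\le\Big(\tfrac1{36}+\sqrt{\tfrac2{27}}\Big)\|\Delta\|<\tfrac13\|\Delta\|.$$
But $\|Je(z)\|=1/\sqrt2$, so
$$\|J\Delta\|\ge\frac{|\langle\Delta,e(z)\rangle|}{\sqrt2}-\|Q\Delta\|\ge\Big(\frac5{6\sqrt2}-\frac16\Big)\|\Delta\|>\frac13\|\Delta\|,$$
a contradiction. Thus $T$ is admissible and $\operatorname{reg}T=1$.

We turn to the iterates. Fix $\eta\in(0,1/2)$ and $u=(z_0,0)$, with $z_0\ne0$ sufficiently small. Since
$$T(z,0)=\big((i+2\beta(K+k)|z|^{1/a})z,\ 0\big),$$
the restriction of $T$ to $\mathbb C\times\{0\}$ is maximal monotone in that plane. Hence $x_n:=x_n(u,0)$ has the form $(z_n,0)$, and Lemma 4.2 gives $|z_n|\ge n^{-a/2-\eta}$ for large $n$.

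Write $e_n=e(z_n)$ and $e_n^\perp=e^\perp(z_n)$. As $\arg(z_n/z_{n+1})=t_n+O(t_n^2)$,
$$(I+kt_nJ)e_{n+1}=e_n+O(t_n^2),\qquad(I+kt_nJ)e_{n+1}^\perp=e_n^\perp+O(t_n^2). \tag{4.2}$$
For a large integer $N$, define
$$N'=N+\lceil N^{1-\eta}\rceil,\qquad\tau_n=\sum_{N\le j<n}t_j,\qquad\tau=\tau_{N'}\asymp N^{1/2-\eta},\qquad\delta=N^{-\beta(a/2+\eta)-1/2}.$$
Let $y'$ have first component $0$ and $V$-component $(0,\sqrt2\,\delta)$. The latter equals $\delta(e_n+e_n^\perp)$ for every $n$. We will show that
$$\hat x_n:=(z_n,\hat v_n),\qquad\hat v_n:=\delta\Big(\tau_ne_n+\frac1{2k}e_n^\perp\Big),\qquad N\le n\le N',$$
is an approximate proximal sequence for $y'$. All the estimates below are uniform in these $n$, as $N\to\infty$.

We have $\|\hat v_n\|\le CN^{-\eta}\|E(z_n)\|$ and $Q\hat v_n=\delta e_n^\perp/(2k)$. Parts (i) and (iii) of Lemma 4.5 therefore yield
$$T_1(\hat x_n)=T_1(x_n)+o(\delta),\qquad T_2(\hat x_n)=kJ\hat v_n+\delta e_n^\perp+o(\delta).$$
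For $N\le n<N'$, consider the residual
$$R_n:=\hat x_{n+1}+t_n(T(\hat x_{n+1})-y')-\hat x_n.$$
Its first component is $o(t_n\delta)$. By (4.2), its second component is
$$\begin{aligned}&(I+kt_nJ)\hat v_{n+1}-\hat v_n-t_n\delta e_{n+1}+o(t_n\delta)\\&\qquad=t_n\delta(e_n-e_{n+1})+O\big(\delta(\tau+1)t_n^2\big)+o(t_n\delta).\end{aligned}$$
This is also $o(t_n\delta)$, because $e_n-e_{n+1}=O(t_n)$ and $(\tau+1)t_n=O(N^{-\eta})$.

Let $x_n'=x_n(u,y')$ and $\Omega=\sup_n\|x_n-x_n'\|$. Since $\hat x_{n+1}=(I+t_nT)^{-1}(\hat x_n+t_ny'+R_n)$, nonexpansivity gives
$$\|\hat x_{N'}-x_{N'}'\|\le\|\hat x_N-x_N'\|+o(\delta\tau)\le\Omega+\delta+o(\delta\tau).$$
As $\tau\to\infty$, we obtain
$$\delta\tau\le\|\hat x_{N'}-x_{N'}\|\le2\Omega+o(\delta\tau).$$
Consequently, for large $N$,
$$\Omega\ge\frac{\delta\tau}3\ge c\,\|y'\|^{\frac{\beta(a/2+\eta)+\eta}{\beta(a/2+\eta)+1/2}}.$$
As $\eta\downarrow0$, the exponent tends to $(2a+1)/(2a+3)$. Again $u$ can be arbitrarily small and $y'\to0$, which completes the proof. $\square$

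The main theorem says that these two examples account for the worst possible exponent.

**Theorem 4.7.** *Let $\kappa,\lambda>0$ and $\lambda_n=\lambda\sqrt{n+1}$. Put $a=(\kappa\lambda)^{-2}$ and*
$$\alpha_*:=\min\left\{\frac{2a}{2a+1},\frac{2a+1}{2a+3}\right\}=\min\left\{\frac2{2+\kappa^2\lambda^2},\frac{2+\kappa^2\lambda^2}{2+3\kappa^2\lambda^2}\right\}.$$

*(i) Let $T$ be admissible with $\operatorname{reg}T\le\kappa$, and let $0<\alpha<\alpha_*$. On some neighborhood of $(\bar x,0)$, the mapping $\Gamma$ is an $\alpha$-Hölder function, and the sequence $\Gamma(u,y)$ converges to the unique solution of $y\in T(x)$.*

*(ii) Let $\dim H\ge5$, or let $\dim H\ge3$ and $\kappa\lambda\ge\sqrt2$. There is an admissible $T$ with $\operatorname{reg}T=\kappa$ such that, for every $\alpha>\alpha_*$, the mapping $\Gamma$ is not $\alpha$-Hölder on any neighborhood of $(\bar x,0)$. This $T$ is single-valued and locally Lipschitz, and is the sum of a skew linear map and the gradient of a convex function.*

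*Proof.* Assertion (ii) follows from Proposition 4.4 when $a\le1/2$, and from Proposition 4.6 when $a>1/2$.

For (i), increase $\kappa$ slightly, keeping $\alpha<\alpha_*$, so that $\operatorname{reg}T<\kappa$ and $a\ne1/2$. Normalize $\kappa=1$ and take $U$ from Lemma 3.1. By (3.2) and (4.1),
$$\|x_n-S(y)\|\le Cn^{-a/2}\quad\text{on }U. \tag{4.3}$$
This proves convergence. In view of (2.1), it remains to estimate $d_n$ for data $(u,y),(u,y')\in U$ with $\delta:=\|y-y'\|\in(0,1]$. Put
$$M=\lceil\delta^{-4/(2a+3)}\rceil,\qquad N=\lceil\delta^{-4/(2a+1)}\rceil\ge M.$$
For $n\le M$, estimate (2.1) gives
$$\|d_n\|\le C\delta M^{1/2}\le C\delta^{(2a+1)/(2a+3)}.$$
For $n\ge N$, estimate (4.3) gives
$$\|d_n\|\le\delta+CN^{-a/2}\le C\delta^{2a/(2a+1)}.$$

For the intermediate indices, note that (3.1) implies
$$\|d_{n+1}\|^2\le\|d_n\|^2+2t_n\langle y-y',d_{n+1}\rangle.$$
Sum this inequality and decompose
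$$d_{n+1}=(x_{n+1}-S(y))-(x_{n+1}'-S(y'))+(S(y)-S(y')).$$
Applying Lemma 4.1 and (4.3) to the first two terms, we find
$$\|d_n\|^2\le\|d_m\|^2+C\big(\delta^2m^{1/2}+\delta m^{(1-2a)/4}\big)\quad\text{whenever }1\le m\le n\le2m.$$
Use this with $m=M,2M,4M,\dots$. Since $a\ne1/2$, both resulting sums are geometric with ratio different from $1$. Hence, for $M\le n\le N$,
$$\|d_n\|^2\le C\big(\delta^2M+\delta M^{(1-2a)/4}\big)+C\big(\delta^2N^{1/2}+\delta N^{(1-2a)/4}\big).$$
The two terms involving $M$ are of order $\delta^{2(2a+1)/(2a+3)}$, and the two involving $N$ are of order $\delta^{4a/(2a+1)}$. Thus $\sup_n\|d_n\|\le C\delta^{\alpha_*}\le C\delta^\alpha$. $\square$

**Remark 4.8.** The proof gives the exponent $\alpha_*$ itself when $T^{-1}$ is $\kappa$-Lipschitz on a neighborhood of $0$ and $\kappa\lambda\ne\sqrt2$. We do not decide the endpoint in the other cases. Nor do we determine the optimal exponent in the low dimensions excluded from Theorem 4.7(ii), or the exact constant in Theorem 3.4 for $\kappa\lambda<1/\sqrt2$.
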